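\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\one}{\bm{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\tX}{\widetilde{\bm{X}}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Staircase of Rank-One Formulas for Symmetric Tensor Factorization with Non-Centered Priors}
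\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hussein Morsi and Rahman [arXiv:2609.06971] recently showed, under some technical hypotheses, that Bayes-optimal factorization of an even-order symmetric tensor of fixed rank is equivalent to the rank-one problem when the signal has centered i.i.d.\ entries. We ask what replaces this equivalence when the entries have mean $\mu\ne0$, as they do in non-negative factorization. For every order $p\ge2$, we show that it then fails at every rank $M\ge2$, and that it returns in a new form each time the rank passes a power of the dimension $N$. For $N^{k-1}\ll M\ll N^k$, the limiting mutual information is given by a rank-one formula in which the overlap function $(\mu^2+s)^p$ is stripped of its Taylor polynomial of degree $k$. For each $k<p$, this range is exact. For $p\ge3$, we also find the minimum mean-square error of the factors, whose recovery threshold jumps upwards at each step. The proof splits the tensor into components of orders $1,\ldots,p$, each of which becomes saturated at its own scale of the rank.
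\end{abstract}

\section{Introduction}
The spiked tensor model \cite{MR} is a standard setting in which to study the extraction of latent factors from multiway data. In many applications, the factors record memberships, counts, or concentrations. They are then non-negative, so their prior cannot be centered.

Let $\bX_0\in\R^{N\times M}$ have i.i.d.\ entries with mean $\mu$ and variance $v$. The \textit{rank-$M$, order-$p$, symmetric spiked tensor model} consists of the observations
\begin{equation}\label{model}
Y_{\bm i}=\sqrt{\frac{\lambda(p-1)!}{N^{p-1}}}\sum_{j=1}^MX_{0,i_1j}\cdots X_{0,i_pj}+Z_{\bm i},\qquad 1\le i_1\le\cdots\le i_p\le N,
\end{equation}
where the $Z_{\bm i}$ are independent standard Gaussians and $\lambda>0$ is the signal-to-noise ratio (SNR). The rank $M=M_N$ may grow with $N$. We study the normalized mutual information and, through the I-MMSE relation \cite{GSV}, the minimum mean-square error (MMSE) of the tensor:
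\begin{equation*}
I_N:=\frac{I(\bX_0;\bY)}{NM},\qquad
\textrm{T-MMSE}_N:=\frac{p!}{MN^p}\sum_{\bm i}\E\Var\Big[\sum_jX_{0,i_1j}\cdots X_{0,i_pj}\Bigm|\bY\Big]=2p\,\frac{dI_N}{d\lambda}.
\end{equation*}

The limit of $I_N$ was found for $M=1$ in \cite{LMLKZ,BM}, for fixed $M$ and even $p$ in \cite{LBM}, and for fixed $M$ and all $p$ in \cite{CMX}; see also \cite{RR}. To state it, write $\cS_M$ for the positive semidefinite $M\times M$ matrices. Let $\bm x$ be a row of $\bX_0$, let $\bm z\sim\mathcal N(0,I_M)$, and put
\begin{equation}\label{Psi}
\bm\rho:=\E\,\bm x\bm x^\intercal,\qquad \Psi(\bQ):=\tfrac12\Tr\bQ\bm\rho-I(\bm x;\sqrt{\bQ}\bm x+\bm z),\qquad\Psi^*(\bS):=\sup_{\bQ\in\cS_M}\{\tfrac12\Tr\bQ\bS-\Psi(\bQ)\}.
\end{equation}
Then, for fixed $M$,
\begin{equation}\label{finite}
\lim_{N\to\infty}I_N=\frac1M\min_{\bS\in\cS_M}\Big\{\Psi^*(\bS)+\frac{\lambda}{2p}\sum_{j,j'=1}^M\big(\rho_{jj'}^p-S_{jj'}^p\big)\Big\}.
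\end{equation}
For centered priors satisfying analyticity and regularity hypotheses, this limit was shown to equal its $M=1$ value by Barbier, Ko, and Rahman \cite{BKR} when $p=2$, and by Hussein Morsi and Rahman \cite{HR} for all even $p$. In the matrix case, the ranks $M={\rm o}(N^{1/20})$ and $M={\rm o}(\sqrt{\ln N})$ are treated in \cite{Reeves} and \cite{BKR}, respectively, and rank-one behavior was conjectured for all $M={\rm o}(N)$ in \cite{PBM}. For tensors, an extension to $M={\rm o}((\ln N)^{1/p})$ is conjectured in \cite{HR}, and sparsely sampled models of higher rank are studied by the replica method in \cite{CNYOY}.

It is concluded in \cite{HR} that richer behavior requires breaking one of the hypotheses made there. Our goal is to determine what happens when the one broken is $\mu=0$. The mean cannot simply be subtracted from the data, since it multiplies lower tensor powers of the unknown factors. We find that it splits the single limit of the centered model into $p$ distinct non-zero plateaus, with steps at $M\asymp1,N,\ldots,N^{p-1}$. Only the first two plateaus are visible in \eqref{finite}, even if one lets $M\to\infty$ there. Sorting polynomial components by the scale at which they saturate is familiar from kernel regression \cite{GMMM} and from the replica analysis of wide neural networks \cite{BCNPS}, but we are not aware of such a result for the model \eqref{model}.

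\section{Outline and summary of results}
We fix $p\ge2$, of either parity, and assume the following throughout:
\begin{enumerate}
\item[(H1)] The entries of $\bX_0$ are i.i.d.\ with mean $\mu$ and variance $v>0$.
\item[(H2)] The entries of $\tX_0:=\bX_0-\E\bX_0$ lie in $[-D,D]$ for some $D<\infty$.
\end{enumerate}
The columns of $\tX_0$ are denoted by $x_1,\ldots,x_M$ and their common law by $P$. For a single entry $x$ of $\tX_0$ and $z\sim\mathcal N(0,1)$, set
\begin{equation*}
\psi(h):=\tfrac12hv-I(x;\sqrt hx+z),\qquad\Gamma(s):=\sup_{h\ge0}\{\tfrac12hs-\psi(h)\}.
\end{equation*}
Given $r\ge0$ and a polynomial $\xi(s)=\sum_{\ell=1}^pc_\ell s^\ell$ with all $c_\ell\ge0$, define
\begin{equation}\label{phi}
\phi(\xi,r):=\max_{s\in[0,v]}\{\tfrac12\xi(s)+\tfrac12rs-\Gamma(s)\},\qquad J(\xi,r):=\tfrac12\xi(v)+\tfrac12rv-\phi(\xi,r).
\end{equation}
We begin with some elementary properties of these functions.

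\begin{lemma}\label{basic}
The following are true:
\begin{enumerate}
\item The map $h\mapsto s=2\psi'(h)=v-\mmse(h)$ is an increasing bijection from $[0,\infty)$ to $[0,v)$, under which $\Gamma(s)=hs/2-\psi(h)$ and $\Gamma'(s)=h/2$. Moreover, $\Gamma(s)\ge s^2/(4D^4)$, and every maximizer in \eqref{phi} is smaller than $v$.
\item We have $\phi(\xi,r)=\max_{s\in[0,v]}\{\psi(r+\xi'(s))-\tfrac12(s\xi'(s)-\xi(s))\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1) follows from $2\psi''(h)=\E[\Var(x\mid\sqrt hx+z)^2]\in(0,D^4]$ and $\mmse(\infty)=0$; the last claim holds because $\Gamma'(s)\to\infty$ as $s\to v$. For point 2), the definition of $\Gamma$ shows that the new potential is pointwise at least that in \eqref{phi}. Conversely, with $u=2\psi'(r+\xi'(s))$, the new potential equals $\frac12[\xi(s)+\xi'(s)(u-s)]+\frac12ru-\Gamma(u)$. The square bracket is at most $\xi(u)$, since $\xi$ is convex on $[0,v]$.
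\end{proof}

When $\xi(s)=\lambda s^p/p$ and $r=0$, point 2) is the rank-one replica symmetric formula of \cite{HR}. We need it for the Taylor remainders of $(\mu^2+s)^p$,
\begin{equation*}
\zeta_k(s):=\sum_{\ell=k+1}^p\binom p\ell\mu^{2(p-\ell)}s^\ell,\qquad\xi_k:=\frac\lambda p\zeta_k,\qquad J_k:=J(\xi_k,0),\qquad 0\le k\le p.
\end{equation*}
For $1\le k\le p-1$, we say that the rank lies on \textit{plateau $k$} if $M/N^{k-1}\to\infty$ and $M/N^k\to0$. Plateau $0$ means that $M=1$ for large $N$, and plateau $p$ means that $M/N^{p-1}\to\infty$. Our main theorem is the following.

\begin{theorem}\label{main}
If the rank lies on plateau $k$, then
\begin{equation}\label{stair}
\lim_{N\to\infty}I_N=J_k=\min_{s\in[0,v]}\Big\{\Gamma(s)+\frac{\lambda}{2p}\big(\zeta_k(v)-\zeta_k(s)\big)\Big\}.
\end{equation}
If $\mu\ne0$, then $J_0>J_1>\cdots>J_p=0$.
\end{theorem}

The second theorem shows that the ranges are exact.

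\begin{theorem}\label{sharp}
Let $\mu\ne0$. Then $I_N\to J_k$ if and only if the rank lies on plateau $k$. More precisely:
\begin{enumerate}
\item For fixed $M\ge2$, the limit \eqref{finite} is strictly smaller than $J_0$ and satisfies
\begin{equation*}
\frac{J_0-J_1}{M}\le\lim_{N\to\infty}I_N-J_1\le\frac{\ln(1+\lambda\mu^{2p-2}vM)}{2M}.
\end{equation*}
The minimum in \eqref{finite} is attained at a matrix of the form $aI_M+b\one\one^\intercal$.
\item Let $1\le k\le p-1$ and $(k+1)!\,M/N^k\to\beta\in(0,\infty)$. Let $s$ be a minimizer in \eqref{stair}, let $c$ be the coefficient of degree $k+1$ in $\xi_k$, and put $d:=c\,[v^{k+1}-s^{k+1}-(k+1)s^k(v-s)]>0$. Then
\begin{equation*}
J_{k+1}<\liminf_{N\to\infty}I_N\le\limsup_{N\to\infty}I_N\le J_k-\frac{\beta d-\ln(1+\beta d)}{2\beta}<J_k.
\end{equation*}
\end{enumerate}
\end{theorem}

For $k<p$, the function $\zeta_k$ is strictly increasing and $J_k$ is concave in $\lambda$. Hence \eqref{stair} has a unique minimizer $s_k(\lambda)$ for all but countably many $\lambda$. This minimizer measures how well the factors can be estimated. As the data do not label the columns, we define
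\begin{equation*}
\textrm{F-MMSE}_N:=\inf_{\widehat\bX}\frac1{NM}\E\min_{\bm\Pi}\|\tX_0-\widehat\bX(\bY)\bm\Pi\|_{\rm F}^2,
\end{equation*}
where $\bm\Pi$ ranges over signed permutation matrices.

\begin{theorem}\label{recovery}
Let the rank lie on plateau $k$ with $1\le k\le p-1$, and suppose that the minimizer $s_k=s_k(\lambda)$ is unique. Then $\textrm{\upshape T-MMSE}_N\to\zeta_k(v)-\zeta_k(s_k)$. If $p\ge3$, then also $\textrm{\upshape F-MMSE}_N\to v-s_k$.
\end{theorem}

\begin{remark}
By \eqref{stair}, $s_k(\lambda)$ vanishes below, and is positive above, the threshold
\begin{equation*}
\lambda_k:=\inf_{0<s\le v}\frac{2p\,\Gamma(s)}{\zeta_k(s)}.
\end{equation*}
Let $\mu\ne0$. Lemma \ref{basic} gives $0=\lambda_0<\lambda_1$. For $k\ge2$, it shows that the infimum is attained at some $s>0$, so that $\lambda_{k-1}<\lambda_k$, and that the transition is discontinuous. Thus, at an SNR between $\lambda_{k-1}$ and $\lambda_k$, the factors are lost when the rank crosses $N^{k-1}$. For $k<p$, this happens long before the unknowns outnumber the observations.

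Formula \eqref{stair} extends to priors with a finite $2p$-th moment by truncation, using point 1) of Lemma \ref{channel} below and point 2) of Lemma \ref{basic}. For the prior $\mathcal N(1,1)$, we have $\Gamma(s)=-\frac12(s+\ln(1-s))$. With $p=3$, the threshold then moves from $\lambda_1=1/2$ to $\lambda_2\approx4.37$ as $M$ crosses $N$.
\end{remark}

The proofs use the following facts about Gaussian channels. For a square-integrable random vector $W$ and an independent standard Gaussian $Z$, write $\|W\|_2^2:=\E|W|^2$, $\sI(W):=I(W;W+Z)$, and $\sF(W):=\frac12\|W\|_2^2-\sI(W)$. The last quantity is the relative entropy of $W+Z$ with respect to $Z$.

\begin{lemma}\label{channel}
The following are true:
\begin{enumerate}
\item Both $|\sI(W)-\sI(W')|$ and $|\sF(W)-\sF(W')|$ are at most $\max(\|W\|_2,\|W'\|_2)\,\|W-W'\|_2$.
\item Let $W$ be bounded, let $\bQ_t=\bQ_0+t\bm\Delta$ be positive semidefinite for $t\in[0,1]$, and let $\bm C_t$ be the covariance of $W$ given $\sqrt{\bQ_t}W+Z$. The first two derivatives of $t\mapsto\sI(\sqrt{\bQ_t}W)$ are $\frac12\E\Tr\bm\Delta\bm C_t$ and $-\frac12\E\|\bm C_t^{1/2}\bm\Delta\bm C_t^{1/2}\|_{\rm F}^2$.
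\item If $\bm u$ is a row of $\tX_0$, $a\in\R^M$ is a unit vector, and $h,r\ge0$, then $\sF(\sqrt h\langle a,\bm u\rangle,\sqrt ru_1)\le\psi(h+r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W_t=W+t(W'-W)$ and $\widehat W_t=\E[W_t\mid W_t+Z]$. By the gradient formula of \cite{PV}, the derivatives of $\sI(W_t)$ and $\sF(W_t)$ are $\E\langle W_t-\widehat W_t,W'-W\rangle$ and $\E\langle\widehat W_t,W'-W\rangle$. This gives point 1); cf.\ \cite{WV}. Point 2) is proved in \cite{PP,RPD}. It implies that $\bQ\mapsto\sF(\sqrt{\bQ}\bm u)$ is convex. Since $haa^\intercal+re_1e_1^\intercal$ is a convex combination of $(h+r)aa^\intercal$ and $(h+r)e_1e_1^\intercal$, it suffices to prove point 3) for $r=0$. In that case, the output has the law of $\sum_ja_j(\sqrt hu_j+z_j)$. By the entropy power inequality \cite{Stam}, its entropy is at least that of $\sqrt hu_1+z_1$, while the second moments agree.
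\end{proof}

We also use the theorem of Chen, Mourrat, and Xia \cite[Theorem~1.1]{CMX} in the following form. Fix $K$, a matrix $\bm A$ with $K^p$ rows, and $\bm h\in\cS_K$. Let $\bm V\in\R^{N\times K}$ have i.i.d.\ rows from a fixed law with bounded support, and define $\Psi$ from this law as in \eqref{Psi}. Then
\begin{equation}\label{CMX}
\lim_{N\to\infty}\frac1N\sF\big(N^{-\frac{p-1}2}\bm V^{\otimes p}\bm A,\,\bm V\sqrt{\bm h}\big)=\sup_{\bS\in\cS_K}\inf_{\bQ\in\cS_K}\Big\{\Psi(\bQ)+\tfrac12\Tr(\bm h-\bQ)\bS+\tfrac12\Tr\bm A^\intercal\bS^{\otimes p}\bm A\Big\}.
\end{equation}

In Section \ref{s3}, we replace \eqref{model} by centered tensors of orders $1,\ldots,p$. The tensor of order $\ell$ spreads an energy of order $NM$ over $N^\ell$ coordinates, so it is saturated once $M\gg N^{\ell-1}$ and then carries negligible information per column. In Section \ref{s4}, we show that the columns do not interfere in the unsaturated orders. Sections \ref{s5} and \ref{s6} contain the proofs of Theorems \ref{sharp} and \ref{recovery}. Constants denoted by $C$ depend only on $p$, the prior, and the SNR parameters.

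\section{Separation of orders}\label{s3}
For $\xi(s)=\sum_\ell c_\ell s^\ell$ and $y\in\R^N$, let
\begin{equation*}
\overline T(y):=\bigoplus_{\ell=1}^p\sqrt{c_\ell N^{1-\ell}}\,y^{\otimes\ell},\qquad\text{so that}\qquad\langle\overline T(x),\overline T(y)\rangle=N\xi(\langle x,y\rangle/N).
\end{equation*}
Let $T(y)=T_\xi(y)$ be obtained by setting to zero all entries with a repeated index. Then $\E T(x_1)=0$, and $|\overline T(y)-T(y)|\le C$ on $[-D,D]^N$. The \textit{mixed model} $(\xi,r)$ consists of the observations
\begin{equation*}
\bY_\xi=\sum_{j=1}^MT(x_j)+\bZ,\qquad U_j=\sqrt r\,x_j+z_j\quad(1\le j\le M),
\end{equation*}
with independent standard Gaussian noises. We write $\bU=(U_j)_j$ and $I_N(\xi,r):=I(\bX_0;\bY_\xi,\bU)/(NM)$.

\begin{lemma}\label{separate}
The spaces containing $\bY$ and $\bY_{\xi_0}$ embed isometrically into a common Euclidean space in which the centered signal of \eqref{model} equals $\sum_jT_{\xi_0}(x_j)+\Xi$. Here, $\Xi$ is a symmetric function of the columns with $\E|\Xi|^2\le CM$. Uniformly in $M$, and with $c_\ell$ the coefficients of $\xi_0$,
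\begin{gather}
\frac{I(\bX_0;\bY,\bU)}{NM}=I_N(\xi_0,r)+{\rm O}(N^{-1/2}),\label{tomixed}\\
0\le I_N(\xi_0,r)-I_N(\xi_k,r)\le\sum_{\ell=1}^k\frac{N^{\ell-1}}{2M}\ln\Big(1+\frac{c_\ell v^\ell M}{N^{\ell-1}}\Big).\label{saturate}
\end{gather}
\end{lemma}
\begin{proof}
Adjoin a basis vector $e_0$ to $\R^N$ and work in $(\R^{N+1})^{\otimes p}$. Send the coordinate vector $\bm i$ to the normalized indicator of the rearrangements of $\bm i$. With $\gamma^2=\lambda/(pN^{p-1})$, the contribution of a column $X=\mu\one+x$ then agrees with $\gamma X^{\otimes p}$ outside the ${\rm O}(N^{p-1})$ entries with a repeated index. These entries have total squared norm ${\rm O}(1)$.

Next apply $O^{\otimes p}$, where $O$ is the reflection exchanging $\one/\sqrt N$ and $e_0$. The vector $X'=\mu\sqrt Ne_0+x$ satisfies $\E|OX-X'|^2=2v$. As $|X|,|X'|\le C\sqrt N$, we have $\gamma^2\E|(OX)^{\otimes p}-X'^{\otimes p}|^2\le C$.

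Finally, sort the entries of $\gamma X'^{\otimes p}$ by their number $\ell$ of non-zero indices. The part with $\ell=0$ is deterministic. The $\ell$-th part consists of $\binom p\ell$ copies of $\gamma(\mu\sqrt N)^{p-\ell}x^{\otimes\ell}$, so it is an isometric image of $\sqrt{c_\ell N^{1-\ell}}x^{\otimes\ell}$. Hence the contribution of the column differs from $T_{\xi_0}(x)$ by a vector of total variance at most $C$. Variances add over the independent columns, which proves the first claim.

Mutual information is unchanged by translations, isometries, and the addition of coordinates containing only noise. Point 1) of Lemma \ref{channel} therefore bounds the change in mutual information by $C\sqrt{NM}\sqrt M$, giving \eqref{tomixed}. For \eqref{saturate}, the different orders are conditionally independent given $\bX_0$, so their information is subadditive. The $\ell$-th has $N^\ell$ coordinates and energy at most $c_\ell v^\ell NM$, and we bound its information by the Gaussian capacity.
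\end{proof}

\begin{lemma}\label{upper}
For all $N,M,\xi$, and $r$, we have $I_N(\xi,r)\le J(\xi,r)$.
\end{lemma}
\begin{proof}
Let $s<v$ be a maximizer in \eqref{phi} and choose $h$ with $2\psi'(h)=s$. The function $g(t)=I_N(t\xi,tr+(1-t)h)$ is concave by Lemma \ref{channel}. At $t=0$, the posterior is a product measure, under which a product of $\ell$ distinct entries has expected variance $v^\ell-s^\ell$. Therefore
\begin{equation*}
g(1)\le g(0)+g'(0)\le\tfrac12hv-\psi(h)+\tfrac12(\xi(v)-\xi(s))+\tfrac12(r-h)(v-s)=J(\xi,r).\qedhere
\end{equation*}
\end{proof}

\section{Rank-one reduction of the unsaturated orders}\label{s4}
Throughout this section, we fix $2\le q\le p$ and assume that
\begin{equation}\label{unsat}
c_\ell=0\quad\text{for }\ell<q,\qquad M={\rm o}(N^{q-1}).
\end{equation}
We bound the information about one column from below by decoding it as if the others were absent. This is the mismatched decoding method of information theory \cite{Lapidoth}. The resulting partition function is then analyzed according to the overlap with the signal, in the spirit of \cite{EK}. We use the Donsker--Varadhan inequality in the form
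\begin{equation}\label{DV}
\E\,G(y,\omega)\le I(y;\omega)+\E\ln\int e^{G(y',\omega)}\,dP(y'),
\end{equation}
valid for any random pair $(y,\omega)$ with $y\sim P$.

The rank-one Hamiltonian, evaluated on the rank-$M$ data, is
\begin{align*}
H(y)&:=\langle\bY_\xi,T(y)\rangle-\tfrac12|T(y)|^2+\sqrt r\langle U_1,y\rangle-\tfrac r2|y|^2\\
&\phantom{:}=H_0(y)+r\langle x_1,y\rangle+\sum_{j=1}^M\langle T(x_j),T(y)\rangle.
\end{align*}
Here $H_0$ depends only on the noise, and $\E e^{H_0(y)}=1$. Let $R_j(y):=\langle x_j,y\rangle/N$. Given $\varepsilon>0$, put $B(y):=\{j:|R_j(y)|>\varepsilon\}$ if $q\ge3$, and $B(y):=\{1,\ldots,M\}$ if $q=2$. Define
\begin{equation*}
\varrho(y):=\Big(\sum_{j\in B}R_j^2\Big)^{1/2},\qquad G_\tau(y):=H(y)+N\Big[(1+\tau)\xi(\varrho)-\sum_{j\in B}\xi(R_j)\Big].
\end{equation*}
Since $\xi$ has no linear term, $\sum_{j\in B}\xi(R_j)\le\xi(\varrho)$, and hence $H\le G_0$. The case $\tau\ne0$ is needed only in Section \ref{s6}.

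\begin{proposition}\label{core}
Assume \eqref{unsat}. For every $\delta>0$, there is $\varepsilon\in(0,\delta)$ with the following property. For each $|\tau|\le1/2$, outside an event of probability exponentially small in $N$,
\begin{equation}\label{corebound}
\frac1N\ln\int e^{G_\tau}dP\le\phi((1+\tau)^2\xi,r)+\delta.
\end{equation}
\end{proposition}

The exceptional event contributes ${\rm o}(1)$ to upper bounds on the expectation of the left-hand side. Indeed, $G_\tau-H_0$ is bounded by a polynomial in $N$, and $\E(\ln_+\int e^{H_0}dP)^2\le\E\int e^{H_0}dP=1$.

\begin{proof}
It suffices to prove \eqref{corebound} for $\delta\le1/2$ with error $C\delta$, where $C$ does not depend on $\delta$.

\emph{Step 1: A small family of single spikes.} Let $m=M$ if $q=2$, and $m=\min(M,\lceil\sqrt N\rceil)$ if $q\ge3$. For each set of $m$ coordinates in $\R^M$, choose a symmetric $\delta$-net of the unit vectors supported on it, and let $\cA$ be the union of these nets. We can arrange that
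\begin{equation*}
|\cA|\le2\binom Mm(3/\delta)^m=e^{{\rm o}(N)}.
\end{equation*}
For a unit vector $a$, the entries of $\tX_0a$ are i.i.d., and each such entry $w$ satisfies $\E e^{w^2/(4D^2)}\le\sqrt2$ by Hoeffding's lemma. Its clipping $\hat w$ to $[-b,b]$ thus satisfies $\E e^{(w-\hat w)^2/(8D^2)}\le1+\sqrt2e^{-b^2/(8D^2)}$. Let $w^a$ be the entrywise clipping of $\tX_0a$. For large enough $b=b(\delta)$, we have $\E(w-\hat w)^2\le\delta^2$, and Chernoff and union bounds show that
\begin{equation*}
\cE:=\big\{|\tX_0a|\le C\sqrt N\text{ and }|\tX_0a-w^a|\le\delta\sqrt N\text{ for all }a\in\cA\big\}
\end{equation*}
fails with exponentially small probability.

On $\cE$, any $m$ columns of $\tX_0$ form a matrix of operator norm at most $2C\sqrt N$. Hence
\begin{equation}\label{bessel}
\sum_{j\in B'}R_j(y)^2\le C\qquad\text{for all }y\in[-D,D]^N\text{ and }|B'|\le m.
\end{equation}
For fixed $\varepsilon$ and large $N$, this forces $|B(y)|\le m$. Choose a set of size $m$ containing $B(y)$, and a point $a$ of its net within $\delta$ of the unit vector $(R_j1_{j\in B}/\varrho)_j$. Then $|\langle w^a,y\rangle/N-\varrho|\le C\delta$, so
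\begin{equation*}
\xi(\varrho(y))\le\max_{a\in\cA}\xi(\langle w^a,y\rangle/N)+C\delta.
\end{equation*}
When $\varrho=0$, this holds because $\cA=-\cA$. Also, $\langle T(x_j),T(y)\rangle=N\xi(R_j)+{\rm O}(1)$ and $m={\rm o}(N)$. We conclude that on $\cE$, for large $N$,
\begin{gather}
G_\tau(y)\le\max_{a\in\cA}H_a(y)+\eta(y)+C\delta N,\label{dominate}\\
H_a(y):=H_0(y)+r\langle x_1,y\rangle+(1+\tau)N\xi(\langle w^a,y\rangle/N),\qquad\eta(y):=\sum_{j\notin B(y)}\langle T(x_j),T(y)\rangle.\nonumber
\end{gather}

\emph{Step 2: The small overlaps.} If $q=2$, then $\eta=0$. Let $q\ge3$, fix $y$, and put $\chi=1+\sqrt N|R_1|$, which is sub-Gaussian uniformly in $N$ and $y$. The order-$\ell$ part of $\langle T(x_1),T(y)\rangle$ is $c_\ell\,\ell!\,N^{1-\ell}$ times the $\ell$-th elementary symmetric polynomial in the numbers $x_{1,i}y_i$. Their first power sum is $NR_1$, and their $n$-th power sum is ${\rm O}(N)={\rm O}(N^{n/2})$ for $n\ge2$. Newton's identities then give
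\begin{equation*}
|\langle T(x_1),T(y)\rangle|\le CN(|R_1|+N^{-1/2})^q.
\end{equation*}
Thus $\eta_1:=\langle T(x_1),T(y)\rangle1_{|R_1|\le\varepsilon}$ satisfies both $|\eta_1|\le CN^{1-q/2}\chi^q$ and, for large $N$, $|\eta_1|\le C\varepsilon\chi^2$. Since $\E T(x_1)=0$, the mean of $\eta_1$ is exponentially small. Given $L>1$, we may therefore choose $\varepsilon<\delta$ so small that
\begin{equation*}
\E e^{L\eta_1}\le1+L\E\eta_1+L^2\E\big[\eta_1^2e^{L|\eta_1|}\big]=1+{\rm O}(N^{2-q}).
\end{equation*}
By independence of the columns and \eqref{unsat}, $\E e^{L\eta(y)}\le e^{{\rm O}(MN^{2-q})}=e^{{\rm o}(N)}$, uniformly in $y$.

On $\cE$, we have $H_a\le H_0+CN$. As $H_0$ is independent of $\bX_0$,
\begin{equation*}
\E\Big[1_{\cE}\int e^{\max_aH_a+\eta}\,1_{\eta>\delta N}\,dP\Big]\le e^{CN-(L-1)\delta N+{\rm o}(N)}\le e^{-N}
\end{equation*}
once $L$ is large enough. Markov's inequality and \eqref{dominate} now show, for every $q\ge2$, that outside an exponentially unlikely event,
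\begin{equation}\label{union}
\int e^{G_\tau}dP\le e^{C\delta N}\Big(1+\sum_{a\in\cA}\cZ_a\Big),\qquad\cZ_a:=\int e^{H_a}dP.
\end{equation}

\emph{Step 3: A single spike.} The function $\ln\cZ_a$ is $C\sqrt N$-Lipschitz in the Gaussian noise. It has bounded differences, with a constant depending on $b$, in the $N$ independent pairs $(w^a_i,x_{1,i})$. It therefore exceeds its mean by $\delta N$ with exponentially small probability, uniformly in $a$. Put $\xi_*=(1+\tau)^2\xi$. Since $|\cA|=e^{{\rm o}(N)}$ and $\phi\ge0$, it remains by \eqref{union} to prove that
\begin{equation}\label{single}
\limsup_{N\to\infty}\max_{a\in\cA}\frac1N\E\ln\cZ_a\le\phi(\xi_*,r)+C\delta.
\end{equation}

Replacing $T$ by $\overline T$ in $H_0$ adds an independent centered Gaussian field and a bounded term. By Jensen's inequality, this lowers $\E\ln\cZ_a$ by at most $C$. After the replacement, $\cZ_a$ is a probability density with respect to pure noise, evaluated at the data $((1+\tau)\overline T(w^a)+\bZ,U_1)$. Gibbs' inequality gives
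\begin{equation}\label{gibbs}
\E\ln\cZ_a\le\sF\big((1+\tau)\overline T(w^a),\sqrt rx_1\big)+C.
\end{equation}

Take $a=a_N$ attaining the maximum in \eqref{single}. Along a subsequence realizing the upper limit, the law of $(w_i^a,x_{1,i})$ converges to that of a pair $(w,x)$ in $[-b,b]\times[-D,D]$, with $\E w^2\le v$. By point 1) of Lemma \ref{channel}, using the limiting law changes the right-hand side of \eqref{gibbs} by ${\rm o}(N)$. Points 1) and 3) of that lemma also give
\begin{equation}\label{epi}
\sF(\sqrt hw,\sqrt rx)\le\psi(h+r)+C\delta,\qquad0\le h\le\xi_*'(v).
\end{equation}

Apply \eqref{CMX} to the rows $(1,w,x)$, with coordinates indexed by $0,1,2$. Take $\bm h=\operatorname{diag}(0,0,r)$, and let $\bm A$ have the columns $(1+\tau)\sqrt{c_\ell}\,e_0^{\otimes(p-\ell)}\otimes e_1^{\otimes\ell}$. The resulting signal is isometric to that in \eqref{gibbs}, and
\begin{equation*}
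\Tr\bm A^\intercal\bS^{\otimes p}\bm A=(1+\tau)^2\sum_\ell c_\ell S_{00}^{p-\ell}S_{11}^\ell.
\end{equation*}
Sending $Q_{00}$ or $Q_{11}$ to infinity shows that the infimum in \eqref{CMX} is $-\infty$ unless $S_{00}\le1$ and $s:=S_{11}\le v$. In the remaining case, the choice $\bQ=\operatorname{diag}(0,\xi_*'(s),r)$ and \eqref{epi} bound it by
\begin{equation*}
\psi(r+\xi_*'(s))-\tfrac12\big(s\xi_*'(s)-\xi_*(s)\big)+C\delta.
\end{equation*}
Point 2) of Lemma \ref{basic} yields \eqref{single}.
\end{proof}

\begin{proposition}\label{mixed}
Under \eqref{unsat}, we have $\liminf\frac1NI(x_1;\bY_\xi,U_1)\ge J(\xi,r)$ and $I_N(\xi,r)\to J(\xi,r)$.
\end{proposition}
\begin{proof}
As the $T(x_j)$ are independent and centered, $\E H(x_1)=\frac N2(\xi(v)+rv)+{\rm O}(1)$. The first claim follows from \eqref{DV} with $G=H$, together with $H\le G_0$ and Proposition \ref{core}. Write $\Delta_m$ for the value of $\frac1NI(x_1;\bY_\xi,U_1)$ at rank $m$. Known columns can be subtracted from $\bY_\xi$, so the chain rule gives
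\begin{equation}\label{chain}
I_N(\xi,r)\ge\frac1{NM}\sum_{j=1}^MI(x_j;\bY_\xi,U_j\mid x_1,\ldots,x_{j-1})=\frac1M\sum_{m=1}^M\Delta_m.
\end{equation}
The first claim applies to every sequence $m_N\le M$, hence to $\min_{m\le M}\Delta_m$. Lemma \ref{upper} supplies the matching bound.
\end{proof}

Note that $I_N(0,r)=J(0,r)$ holds trivially at every rank. We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
For $k=0$, we have $\Psi^*(S)=\Gamma((S-\mu^2)_+)$, and \eqref{stair} is \eqref{finite}. On plateau $k\ge1$, the right-hand side of \eqref{saturate} tends to zero. Moreover, $\xi_k$ either vanishes or satisfies \eqref{unsat} with $q=k+1$. Lemma \ref{separate} and Proposition \ref{mixed} thus give, for every $r\ge0$,
\begin{equation}\label{withside}
\frac{I(\bX_0;\bY,\bU)}{NM}\to J(\xi_k,r).
\end{equation}
Taking $r=0$ proves \eqref{stair}. Finally, a minimizer $s$ for $J_k$ is smaller than $v$. Inserting it in the formula for $J_{k+1}$ gives $J_k-J_{k+1}\ge\frac{\lambda}{2p}\binom p{k+1}\mu^{2(p-k-1)}(v^{k+1}-s^{k+1})$, which is positive if $\mu\ne0$.
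\end{proof}

\section{Between the plateaus}\label{s5}
Every sequence of ranks has a subsequence that lies on a plateau or falls under one of the two points of Theorem \ref{sharp}. The equivalence asserted there thus follows from these two points and Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{sharp}, point 1)]
The upper bound follows from Lemmas \ref{separate} and \ref{upper}. For the lower bound, use \eqref{chain} with $\xi=\xi_0$ and $r=0$. We have $\Delta_1\to J_0$, and discarding the component of order one gives $\liminf\Delta_m\ge J_1$ for each $m$.

For the strict inequality, let $s$ be a minimizer for $J_0$. It is positive because $\Gamma'(0)=0<\xi_0'(0)$, so $s=v-\mmse(h)$ for some $h>0$. In \eqref{finite}, try
\begin{equation*}
\bS_t=2\nabla\Psi(\bQ_t),\qquad\bQ_t=hI_M+t(\one\one^\intercal-I_M).
\end{equation*}
At $t=0$, we have $\bS_0=\mu^2\one\one^\intercal+sI_M$, which gives the value $J_0$. The posterior covariance $\bm C$ of a row is then diagonal with independent entries, so
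\begin{equation*}
\dot\bS_0=\E\,\bm C\dot\bQ_0\bm C=(v-s)^2(\one\one^\intercal-I_M).
\end{equation*}
The derivative of $\Psi^*(\bS_t)=\frac12\Tr\bQ_t\bS_t-\Psi(\bQ_t)$ at zero is $\frac12\Tr\bQ_0\dot\bS_0=0$. The full expression therefore has derivative $-\frac\lambda2(M-1)\mu^{2p-2}(v-s)^2<0$, and the minimum is smaller than $J_0$.

It remains to find a permutation-invariant minimizer. By \eqref{CMX}, the limiting relative entropy in the presence of a side channel with SNR matrix $\bm h\in\cS_M$ is
\begin{equation*}
f(\bm h)=\max_{0\preceq\bS\preceq\bm\rho}\Big\{\tfrac12\Tr\bm h\bS+\frac\lambda{2p}\sum_{j,j'}S_{jj'}^p-\Psi^*(\bS)\Big\}.
\end{equation*}
The SNR matrices of independent side channels add, while their information given $\bY$ is subadditive. Hence, for $0\preceq\bm E\preceq I_M$ and $t>0$,
\begin{equation*}
f(t\bm E)+f(t(I_M-\bm E))\le f(tI_M)+f(0).
\end{equation*}
Let $\bS$ be any optimizer at $\bm h=0$, and let $\bS^+$ be one of largest trace. Compactness and upper semicontinuity give $f(tI_M)=f(0)+\frac t2\Tr\bS^++{\rm o}(t)$. Bounding the two terms on the left from below by using $\bS$ and $\bS^+$, respectively, we get $\Tr\bm E\bS\le\Tr\bm E\bS^+$. Thus $\bS^+$ is the largest optimizer in the Loewner order. Being unique, it is invariant under permutations of the columns, so it has the form $aI_M+b\one\one^\intercal$.
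\end{proof}

\begin{remark}
For $\mu=0$, Lemma \ref{separate} and Proposition \ref{mixed} give $I_N\to J_0$ at every fixed rank. Under (H1) and (H2), centering is therefore necessary and sufficient for the equivalence of \cite{HR}.

For odd $p$, one cannot replace \eqref{finite} by the supremum over $\cS_M$ of the potential $\frac1M[\Psi(\lambda\bS^{\circ(p-1)})-\frac{\lambda(p-1)}{2p}\sum S_{jj'}^p]$ used for even $p$ in \cite{LBM,HR}. Indeed, let $\mu=0$, $M\ge2$, and $\lambda>\lambda_{p-1}$. The true limiting free entropy $\phi(\xi_0,0)$ is the value of this potential at $sI_M$ for some $s>0$. Now move to $sI_M-t(\one\one^\intercal-I_M)$ with small $t>0$. The first term does not decrease, as $\Psi$ is convex with a diagonal gradient at scalar matrices, and the second term strictly increases.
\end{remark}

For the second point, we adapt the differential inequality behind the concavity of entropy power \cite{Costa,Villani} to a path that trades one channel for another.

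\begin{proof}[Proof of Theorem \ref{sharp}, point 2)]
By Lemma \ref{separate}, $I_N=I_N(\xi_k,0)+{\rm o}(1)$. Consider \eqref{chain} for this model. Discarding the order $k+1$ and using Proposition \ref{mixed} gives $\Delta_m\ge J_{k+1}-{\rm o}(1)$, uniformly in $m\le M$. There is also $\alpha>0$ such that $\Delta_m\ge(J_k+J_{k+1})/2$ for all $m\le\alpha N^k$ and all large $N$. Otherwise, a diagonal argument would produce ranks $m_N={\rm o}(N^k)$ violating Proposition \ref{mixed}. These indices make up a positive fraction of the sum, so $\liminf I_N>J_{k+1}$.

For the upper bound, put $r=(k+1)cs^k$ and
\begin{equation*}
g(t):=I_N\big((1-t)\xi_{k+1}+t\xi_k,\,(1-t)r\big),\qquad0\le t\le1.
\end{equation*}
Lemma \ref{upper}, with $s$ as a trial point in \eqref{phi}, gives $g(t)\le J_k-(1-t)d/2$. Convexity gives $r(v-u)+d\ge c(v^{k+1}-u^{k+1})$ for $u\in[0,v]$, so $J(\xi_{k+1},r)\ge J_k-d/2$. Proposition \ref{mixed} then shows that $g(0)\to J_k-d/2$. As $g$ is concave, $g'(t_0)\le d/2+{\rm o}(1)$ for each fixed $t_0\in(0,1)$.

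The component of order $k+1$ takes values in a space of dimension $n=\binom N{k+1}$, and it is the only one whose SNR increases along the path. The matrix $\bm C_t^{1/2}\bm\Delta\bm C_t^{1/2}$ of Lemma \ref{channel} therefore has at most $n$ positive eigenvalues. Its squared Frobenius norm is thus at least $(\Tr\bm\Delta\bm C_t)_+^2/n$, and Jensen's inequality yields
\begin{equation*}
g''(t)\le-\frac{2NM}{n}\,g'(t)_+^2.
\end{equation*}
Since $NM/n\to\beta$, comparison with the corresponding differential equation gives $g'(t)\le\frac{d/2}{1+\beta d(t-t_0)}+{\rm o}(1)$, uniformly on $[t_0,1]$. Integrating and then letting $t_0\to0$, we obtain
\begin{equation*}
\limsup_{N\to\infty}g(1)\le J_k-\frac d2+\frac{\ln(1+\beta d)}{2\beta}.\qedhere
\end{equation*}
\end{proof}

\section{Recovery of the factors}\label{s6}
We work in the setting of Theorem \ref{recovery} and write $s=s_k$. The statement on the tensor-MMSE follows from Theorem \ref{main}, because derivatives of concave functions converge wherever the limit is differentiable. From now on, $p\ge3$. We first show that a column of a posterior sample is correlated with at most one true column.

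\begin{proposition}\label{overlap}
Let $y$ be the first column of a sample from the law of $\tX_0$ given $\bY$. The largest of $|R_1(y)|,\ldots,|R_M(y)|$ converges to $s$ in probability, and the second largest converges to zero.
\end{proposition}
\begin{proof}
Use the notation of Section \ref{s4} with $\xi=\xi_k$, $q=k+1$, and $r=0$. Embed the centered data as in Lemma \ref{separate}, filling the extra coordinates with independent noise, and use the same noise for $\bY$ and $\bY_\xi$. Distinct orders are orthogonal, so
\begin{equation*}
H(y)=\langle\bY-\Xi,T(y)\rangle-\tfrac12|T(y)|^2.
\end{equation*}
Let $y_1=y,y_2,\ldots,y_M$ be the columns of the sample. By exchangeability,
\begin{equation*}
|\E\langle\Xi,T(y)\rangle|=\frac1M\Big|\E\Big\langle\Xi,\sum_jT(y_j)\Big\rangle\Big|\le C\sqrt N,
\end{equation*}
and likewise for $x_1$. Since $(y,\bY)$ and $(x_1,\bY)$ have the same law, $\E H(y)=\frac N2\xi(v)+{\rm o}(N)$. Independence of the true columns also gives
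\begin{equation*}
I(y;\bX_0,\bZ)=I(x_1;\bY)\le NI_N=NJ_k+{\rm o}(N).
\end{equation*}

For small $\tau>0$, apply \eqref{DV} with $\omega=(\bX_0,\bZ)$ to
\begin{equation*}
G:=\max_\pm\{G_{\pm\tau}\mp\tau N\xi(s)\}=H+N\Big[\xi(\varrho)-\sum_{j\in B}\xi(R_j)\Big]+\tau N|\xi(\varrho)-\xi(s)|.
\end{equation*}
Uniqueness of $s$ gives $\phi((1\pm\tau)^2\xi,0)=\phi(\xi,0)\pm\tau\xi(s)+{\rm o}(\tau)$. Using Proposition \ref{core} with $\delta=\tau^2$, and $J_k+\phi(\xi,0)=\xi(v)/2$, we find that
\begin{equation*}
\limsup_{N\to\infty}\E\Big[\xi(\varrho)-\sum_{j\in B}\xi(R_j)+\tau|\xi(\varrho)-\xi(s)|\Big]\le{\rm o}(\tau).
\end{equation*}
Put $R_*=\max_{j\in B}|R_j|$, with $R_*=0$ if $B$ is empty. Then
\begin{equation*}
\xi(\varrho)-\sum_{j\in B}\xi(R_j)\ge\tfrac\lambda p\varrho^2(\varrho^{p-2}-R_*^{p-2})\ge0.
\end{equation*}
Thus both $\varrho$ and $R_*$ tend to $s$ in probability as $N\to\infty$ and then $\tau\to0$. The other overlaps in $B$ are at most $(\varrho^2-R_*^2)^{1/2}$ in absolute value, and those outside $B$ are at most $\tau^2$.
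\end{proof}

\begin{proof}[Proof of Theorem \ref{recovery}]
We start with a lower bound that allows longer lists. Let $\mathcal L$ be a list of $e^{{\rm o}(N)}$ vectors computed from $\bY$, possibly using independent randomness, which we absorb into $\bY$. Conditioning on the index of the list element closest to $x_1$ gives
\begin{equation*}
\frac1MI(\bX_0;\bU\mid\bY)\le I(x_1;U_1\mid\bY)\le\ln|\mathcal L|+\frac r2\E\min_{u\in\mathcal L}|x_1-u|^2.
\end{equation*}
By \eqref{withside}, the left-hand side divided by $N$ tends to $J(\xi_k,r)-J_k=\frac r2(v-s)+{\rm o}(r)$. Letting $r\to0$,
\begin{equation}\label{list}
\liminf_{N\to\infty}\frac1N\E\min_{u\in\mathcal L}|x_1-u|^2\ge v-s.
\end{equation}
Taking $\mathcal L$ to be the signed columns of $\widehat\bX$ proves the lower bound on $\textrm{F-MMSE}_N$.

If $s=0$, the estimator $\widehat\bX=0$ attains this bound, so let $s>0$. Fix $n\ge2$ and draw conditionally independent posterior samples $\tX_1,\ldots,\tX_n$. Every ordered pair among $\tX_0,\ldots,\tX_n$ has the same law. The \textit{partner} of a vector in one of these matrices is the signed column having the largest overlap with it. Call a column \textit{good} if, in each of the other matrices, its overlap with its partner is within $\delta_N$ of $s$ and its remaining overlaps are at most $\delta_N$ in absolute value. By Proposition \ref{overlap}, if $\delta_N\to0$ slowly enough, the expected number of columns that are not good is ${\rm o}(M)$.

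By \eqref{bessel}, with high probability, each sampled column is the partner of at most $C/s^2$ good true columns. Hence $x_1$ and its partners $y^{(1)},\ldots,y^{(n)}$ are all good with probability tending to one. In particular, $\kappa:=\langle y^{(1)},y^{(2)}\rangle/N\le s+\delta_N$ with probability tending to one. The average $\bar y$ of these partners satisfies
\begin{equation}\label{average}
\frac1N\E|x_1-\bar y|^2=v-2s+\E\kappa+{\rm O}(1/n)+{\rm o}(1).
\end{equation}
Now $\bar y$ belongs to the list of all $(2M)^n$ averages of signed columns, one from each sample, and the law of $\kappa$ does not depend on $n$. So \eqref{list} forces $\liminf\E\kappa\ge s$. Since $\kappa$ is bounded, $\kappa\to s$ in probability. It follows that, with high probability, $y^{(2)},\ldots,y^{(n)}$ are also the partners of $y^{(1)}$.

Define $\widehat\bX$ by averaging each column of $\tX_1$ with its partners in $\tX_2,\ldots,\tX_n$. With high probability, the column of $\widehat\bX$ in the position of $y^{(1)}$ is $\pm\bar y$. A good column of $\tX_1$ is the partner of at most one good true column. After discarding ${\rm o}(M)$ columns in expectation, this assignment therefore extends to a signed permutation. By \eqref{average}, the error of $\widehat\bX$ is at most $v-s+{\rm O}(1/n)+{\rm o}(1)$. Fixing the auxiliary randomness gives a deterministic estimator that does as well, and we conclude by letting $n\to\infty$.
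\end{proof}

\section{Conclusion}
For bounded i.i.d.\ priors, the equivalence of fixed-rank and rank-one symmetric tensor factorization holds exactly when the prior is centered. A non-zero mean supplies additional observations of the factors, of orders $1,\ldots,p-1$, and these are lost one at a time as the rank grows. Between two losses, the model is again equivalent to a rank-one problem, whose scalar formula gives the mutual information, the tensor-MMSE and, for $p\ge3$, the MMSE of the factors. In particular, for $\mu\ne0$, the large-$M$ limit of the fixed-rank formula \eqref{finite} is correct precisely when $1\ll M\ll N$, whatever the order of the tensor.

We have not determined the limit inside the windows $M\asymp N^k$, $1\le k\le p-1$, where Theorem \ref{sharp} gives only bounds. The first of these windows contains extensive-rank matrix factorization as its component of order two. It would also be interesting to know on which plateaus the error $v-s_k$ can be reached in polynomial time.

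\end{document}
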